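# A nonmonotone projected gradient method for quasi-convex optimization problems: memory, dimension and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected gradient method with a search along the feasible direction for minimizing a continuously differentiable quasi-convex function over a closed convex subset of $\mathbb R^n$. The Armijo test refers to the largest of the last $M$ function values. For $M=1$, Bello Cruz and Lucambio Pérez proved that either the iterates converge to a stationary point, or the problem has no solution and the iterates form a minimizing sequence tending to infinity. We extend this alternative to $M\ge2$ when the gradient is $\nu$-Hölder continuous around the initial level set and $(1-\nu)\min\{M-1,6n+3\}<1/2$. In particular, in each dimension there is an exponent $\nu<1$ which suffices for every memory. The condition is optimal up to absolute constants: if $(1-\nu)\min\{M,n\}\ge312$, there is a quasi-convex function with $\nu$-Hölder gradient on which the iterates are bounded and do not converge.

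**Keywords:** Quasi-convex optimization, Nonmonotone Armijo search, Projected gradient method, Hölder continuity.

**Mathematics Subject Classification:** 90C26, 90C30, 65K05.

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C, \tag{1}$$

in which $C\subset\mathbb R^n$ is a nonempty closed convex set and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and quasi-convex, that is, its sublevel sets are convex. The set of solutions is written $S^*$. A point $\bar x\in C$ is called stationary when $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for every $x\in C$.

The projected gradient method is often run with a search that allows the objective to increase from time to time. Our purpose is to determine when the whole sequence still converges.

### 1.1 The projected gradient method

Given $x^k\in C$ and a number $\beta_k$ in a fixed interval $[\hat\beta,\tilde\beta]\subset(0,\infty)$, the method computes

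$$d^k=P_C\big(x^k-\beta_k\nabla f(x^k)\big)-x^k,\qquad x^{k+1}=x^k+\alpha_kd^k,$$

where $P_C$ is the orthogonal projection. The stepsize $\alpha_k$ is obtained by backtracking until $f(x^{k+1})$ is sufficiently below a reference value. We discuss two strategies, each of which uses one projection per iteration.

a) *Monotone search:* the reference value is $f(x^k)$.

b) *Nonmonotone search with memory $M$:* the reference value is the largest of $f(x^k),\dots,f(x^{k-M+1})$. For $M=1$ this is Strategy (a).

Under Strategy (a), Iusem [8] proved convergence of the whole sequence for convex problems having solutions. Quasi-convex objectives were treated by Kiwiel and Murty [10] without constraints, and by Wang and Xiu [16] with a search along the projection arc. The result closest to ours is due to Bello Cruz and Lucambio Pérez [2, Theorem 1]. It states that, for problem (1) and Strategy (a), the following alternative holds.

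> **(A)** Either $\{x^k\}$ converges to a stationary point, or $\|x^k\|\to\infty$, $S^*=\emptyset$ and $f(x^k)\to\inf_Cf$.

Strategy (b) was introduced by Grippo, Lampariello and Lucidi [7]. With Barzilai–Borwein values of $\beta_k$, it leads to the spectral projected gradient method of Birgin, Martínez and Raydan [3], who proved that cluster points are stationary. Wang, Liu and Yang [15] analyzed that method for uniformly continuous gradients and obtained convergence of the iterates under further conditions.

For convex $f$, Ferreira, Lemes and Prudente [6] proved full convergence when the relaxations of the Armijo test are summable, a property which Strategy (b) does not enforce. Azmi and Bernreuther [1] obtained convergence of the iterates for a forward-backward method with this reference value, assuming convexity and a Lipschitz gradient. Results without convexity, such as [9, 13], rest on the Kurdyka–Łojasiewicz property, which quasi-convex functions need not have.

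We use neither convexity, nor a summability assumption, nor the Kurdyka–Łojasiewicz property. Put $\Omega=\{x\in C:f(x)\le f(x^0)\}$ and $U=\{x:\operatorname{dist}(x,\Omega)\le1\}$. For $\nu\in(0,1]$, our hypothesis is

> **(H$_\nu$)** There is $L$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in U$.

By convention, (H$_0$) imposes nothing. Theorem 1 shows that (A) holds for Strategy (b) under (H$_\nu$) whenever

$$(1-\nu)\min\{M-1,\ 6n+3\}<\tfrac12 . \tag{2}$$

The case $M=1$, $\nu=0$ is the theorem of [2]. A Lipschitz gradient permits any memory in any dimension. Moreover, the smoothness required by (2) stops growing once the memory exceeds a multiple of the dimension.

For $M\ge2$ we thus ask for more smoothness than [2] does. Theorem 2 shows that, in general, this cannot be avoided: (A) may fail as soon as $(1-\nu)\min\{M,n\}\ge312$. Hence the distance from the critical Hölder exponent to $1$ has exact order $1/\min\{M,n\}$. We do not determine the best constants.

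Several ideas are borrowed. The quasi-Fejér scheme is that of [2, 5, 8, 10], and the backward induction over a window of $M$ iterations comes from [7]. Estimating a function value through the distance to a supporting hyperplane is a device of Nesterov [12]. The angle estimate in Lemma 6 is related to those for steepest descent curves [11], here used in reversed time. As in the counterexamples of Bolte and Pauwels [4], we prescribe an orbit first and build the function afterwards.

## 2 Preliminary materials

We collect three known facts. The first concerns the projection.

**Lemma 1.** *Let $x\in C$, $\beta>0$, $d=P_C(x-\beta\nabla f(x))-x$ and $\gamma=-\langle\nabla f(x),d\rangle$. Then*

i) $\langle d,y-x\rangle\ge\|d\|^2+\beta\big(\langle\nabla f(x),x-y\rangle-\gamma\big)$ *for all $y\in C$;*

ii) $\|d\|^2\le\beta\gamma$;

iii) *$d=0$ exactly when $x$ is stationary.*

*Proof.* The projection is characterized by $\langle d+\beta\nabla f(x),y-x-d\rangle\ge0$ for all $y\in C$. This gives (i) and (iii). For (ii), take $y=x$. □

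**Lemma 2.** *Let $x,y\in\mathbb R^n$.*

i) *If $f(y)\le f(x)$, then $\langle\nabla f(x),y-x\rangle\le0$.*

ii) *If $\nabla f(x)\ne0$ and $\langle\nabla f(x),y-x\rangle=0$, then $f(y)\ge f(x)$.*

*Proof.* For (i), differentiate along the segment $[x,y]$, on which $f\le f(x)$. If (ii) failed, the point $y+t\nabla f(x)$ would contradict (i) for small $t>0$. □

**Lemma 3.** *A family of unit vectors in $\mathbb R^n$ with pairwise nonpositive inner products has at most $2n$ members.*

*Proof.* See Rankin [14]. □

## 3 Statement of Algorithm B

Fix an integer $M\ge1$, a number $\delta\in(0,1)$, and bounds $0<\hat\beta\le\tilde\beta$. The numbers $\beta_k\in[\hat\beta,\tilde\beta]$ may be selected by any rule.

**Algorithm B**

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Compute

$$g^k=\nabla f(x^k),\qquad d^k=P_C(x^k-\beta_kg^k)-x^k,\qquad \gamma_k=-\langle g^k,d^k\rangle .$$

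Stop if $d^k=0$. Otherwise put

$$R_k=\max\{f(x^j):\max\{0,k-M+1\}\le j\le k\},$$

let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$f(x^k+\alpha d^k)\le R_k-\delta\alpha\gamma_k, \tag{3}$$

and set $x^{k+1}=x^k+\alpha_kd^k$.

The algorithm can stop only at a stationary point, so we assume that the sequence is infinite. We write $a_k=\alpha_k\gamma_k$.

**Proposition 1.** *The stepsizes are well defined, $\{R_k\}$ is nonincreasing, $x^k\in\Omega$, and*

$$0<\delta a_k\le R_k-f(x^{k+1}),\qquad \|x^{k+1}-x^k\|^2\le\tilde\beta\,a_k^2/\gamma_k\le\tilde\beta a_k. \tag{4}$$

*Proof.* Lemma 1(ii) gives $\gamma_k>0$. As $R_k\ge f(x^k)$, inequality (3) holds for all small $\alpha$. Convexity of $C$ gives $x^{k+1}\in C$, and (3) gives $R_{k+1}\le R_k\le f(x^0)$. The estimates (4) come from (3) and Lemma 1(ii). □

## 4 Convergence analysis

We begin with a form of the basic inequality [2, Lemma 2]. For $z\in C$ define

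$$E_k(z)=\alpha_k\max\{0,\ \gamma_k-\langle g^k,x^k-z\rangle\}.$$

**Lemma 4.** *For $z\in C$ we have $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\tilde\beta E_k(z)$. If $f(z)\le f(x^k)$, then $E_k(z)\le a_k$.*

*Proof.* We have

$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-2\alpha_k\langle d^k,z-x^k\rangle+\alpha_k^2\|d^k\|^2 .$$

Apply Lemma 1(i) and $\alpha_k\le1$. The second assertion follows from Lemma 2(i). □

When $M=1$ and the values are bounded below, the $a_k$ are summable by telescoping. This argument is lost for $M\ge2$, and the next three lemmas replace it. In these lemmas we assume that

$$M\ge2,\qquad \text{(H}_\nu\text{) and (2) hold},\qquad R_\infty:=\lim_kR_k>-\infty .$$

In particular $\nu>1/2$. Put $q=(1+\nu)/2$. Since $U$ is convex,

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le L\|y-x\|^{2q}\qquad(x,y\in U). \tag{5}$$

In this section, $A\lesssim B$ means that $A\le cB$ for all large $k$, with $c>0$ independent of $k$.

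For each $k$ choose $\ell\in\{k+1,\dots,k+M\}$ with $f(x^\ell)=R_{k+M}$, and define

$$\eta_k=R_k-R_{k+M},\qquad D_j=R_k-f(x^j),\qquad \Delta_j=\max_{j\le i\le\ell}D_i\qquad(k\le j\le\ell).$$

The dependence of $\ell$, $D_j$ and $\Delta_j$ on $k$ is not displayed. By Proposition 1,

$$\delta a_j\le D_{j+1}\quad(k\le j<\ell),\qquad 0<D_\ell=\eta_k\to0. \tag{6}$$

**Lemma 5.**

i) *$\Delta_j\lesssim\Delta_{j+1}^{\,q}$ for $k\le j<\ell$. Moreover, $f(x^k)\to R_\infty$ and $a_k\to0$.*

ii) *$\gamma_k\lesssim a_k^{\nu/q}$, and $d^k\to0$.*

*Proof.* (i) By (4), (5) and (6),

$$D_j-D_{j+1}=f(x^{j+1})-f(x^j)\le L(\tilde\beta D_{j+1}/\delta)^q .$$

Going backward from $j=\ell$, in at most $M$ steps, we see that $\Delta_k\to0$ as $k\to\infty$. Hence $D_j\lesssim D_{j+1}^q$, and all the assertions follow.

(ii) If $\alpha_k=1$, then $\gamma_k=a_k\lesssim a_k^{\nu/q}$, because $\nu\le q$. Otherwise the step $2\alpha_k$ was rejected. The corresponding trial point belongs to $U$ for large $k$, by (i) and (4). Using (5) and $R_k\ge f(x^k)$, we get

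$$2(1-\delta)a_k<L\big(2\|x^{k+1}-x^k\|\big)^{2q}\lesssim(a_k^2/\gamma_k)^q .$$

Thus $\gamma_k^q\lesssim a_k^{2q-1}=a_k^\nu$. Finally, $\|d^k\|^2\le\tilde\beta\gamma_k\to0$. □

Iterating Lemma 5(i) loses a factor $q$ in the exponent at each step of the window. The next lemma shows that the dimension limits the total loss: a climb through many scales would produce too many directions with pairwise almost nonpositive inner products.

**Lemma 6.** *There is $\kappa\in(3/4,1]$ such that $R_k-f(x^{k+1})\lesssim\eta_k^\kappa$.*

*Proof.* If $(1-\nu)(M-1)<1/2$, Lemma 5(i) gives the result with

$$\kappa=q^{M-1}\ge1-\tfrac12(M-1)(1-\nu)>\tfrac34 .$$

Otherwise, (2) yields $\nu<1$ and $(1-\nu)(6n+3)<1/2$. We then take

$$\kappa=(q\nu)^{2n+1}\ge1-\tfrac32(2n+1)(1-\nu)>\tfrac34 .$$

Suppose that $D_{k+1}>\eta_k^\kappa$ for infinitely many $k$. All limits below are taken along a subsequence of these indices.

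*Selection of $2n+1$ iterates.* For large $k$ we have $\eta_k\le\Delta_j<1$. We may therefore assume that $p=\ell-k$ is constant and that the limits

$$e_t=\lim\frac{\log\Delta_{k+t}}{\log\eta_k},\qquad t=1,\dots,p,$$

exist. They satisfy $e_1\le\kappa$, $e_p=1$ and, by Lemma 5(i), $e_t\le e_{t+1}\le e_t/q$.

For $s=0,\dots,2n$, let $t(s)$ be the first $t$ with $e_t>(q\nu)^{2n+1-s}$, and put $\theta_s=e_{t(s)}$. Since $t(s)>1$,

$$(q\nu)^{2n+1-s}<\theta_s\le q^{-1}(q\nu)^{2n+1-s}.$$

Consequently

$$\theta_s\le\nu,\qquad \theta_s<\nu\theta_{s'}\quad\text{for }s<s'. \tag{7}$$

Choose $j_s\in[k+t(s),\ell]$ with $D_{j_s}=\Delta_{k+t(s)}$. Then

$$D_{j_s}=\Delta_{j_s}=\eta_k^{\theta_s+o(1)}.$$

Put $b=\ell-1$. The numbers $\Delta_j$ are nonincreasing in $j$, and $\Delta_b\lesssim\eta_k^q$ with $q>\nu$. Thus $j_0<\dots<j_{2n}<b$ for large $k$. Define $u^s=x^{j_s}-x^b$.

*Upper bounds.* By (4) and (6),

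$$\|u^s\|^2\lesssim\sum_{j=j_s}^{b-1}a_j\lesssim D_{j_s}. \tag{8}$$

The equality $D_{j_s}=\Delta_{j_s}$ means that $f(x^{j_s})\le f(x^j)$ for $j_s\le j\le\ell$. For $s<s'$, apply Lemma 4 with $z=x^{j_s}$ at the indices $j_{s'},\dots,b-1$. This gives

$$\|u^s\|^2\le\|u^{s'}-u^s\|^2+2\tilde\beta\sum_{j=j_{s'}}^{b-1}a_j .$$

Expanding the square and using (8), we obtain

$$\langle u^s,u^{s'}\rangle\lesssim D_{j_{s'}}\qquad(s<s'). \tag{9}$$

*Lower bound.* By (5) and Lemma 1(i) at $x^b$,

$$D_{j_s}=D_b+f(x^b)-f(x^{j_s})\le D_b+\gamma_b+\hat\beta^{-1}\|d^b\|\,\|u^s\|+L\|u^s\|^{1+\nu}.$$

Here $D_b\lesssim\eta_k^q$. Also $\gamma_b\lesssim\eta_k^{\nu/q}$, by (6) and Lemma 5(ii). Both quantities are $o(D_{j_s})$, because $q$ and $\nu/q$ exceed $\nu\ge\theta_s$. By (8), the product $\|d^b\|\|u^s\|\lesssim(\gamma_bD_{j_s})^{1/2}$ is $o(D_{j_s})$ as well. Hence

$$D_{j_s}^{1/(1+\nu)}\lesssim\|u^s\|. \tag{10}$$

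From (7), (9) and (10), for $s<s'$,

$$\frac{\langle u^s,u^{s'}\rangle}{\|u^s\|\,\|u^{s'}\|}\le\eta_k^{\frac{\nu\theta_{s'}-\theta_s}{1+\nu}+o(1)}\longrightarrow0 .$$

Along a further subsequence, the vectors $u^s/\|u^s\|$ converge to $2n+1$ unit vectors with pairwise nonpositive inner products. This contradicts Lemma 3. □

**Lemma 7.** *Let $z\in C$ satisfy $f(z)<R_\infty$ or $z\in S^*$. Then $\sum_kE_k(z)<\infty$, and $\{\|x^k-z\|\}$ converges.*

*Proof.* We have $z\in\Omega$ and, for large $k$, $f(z)\le f(x^k)$. Consider a large $k$ with $E_k(z)>0$, and put

$$h=\frac{\langle g^k,x^k-z\rangle}{\|g^k\|}.$$

Then $0\le h<\gamma_k/\|g^k\|\le\|d^k\|$. The point $y=z+hg^k/\|g^k\|$ lies in $U$ and satisfies $\langle g^k,y-x^k\rangle=0$. By Lemma 2(ii), (5) and Lemma 5(ii),

$$f(x^k)-f(z)\le f(y)-f(z)\lesssim h\lesssim\gamma_k^{1/2}\lesssim a_k^{\nu/(1+\nu)}\lesssim a_k^{1/3}. \tag{11}$$

If $f(z)<R_\infty$, Lemma 5(i) shows that (11) can hold for only finitely many $k$, so the series converges.

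There remains the case $f(z)=R_\infty$. Put $\bar\eta_k=R_{k-1}-R_{k+M}$. Lemma 6, applied at $k-1$ and at $k$, gives

$$R_{k-1}-f(x^k)\lesssim\bar\eta_k^{\,\kappa},\qquad a_k\lesssim\bar\eta_k^{\,\kappa}.$$

Together with (11), this yields $R_{k-1}-R_\infty\lesssim\bar\eta_k^{\,\kappa/3}$ whenever $E_k(z)>0$. Let $\vartheta=3(1-\kappa)/\kappa$, which lies in $[0,1)$ since $\kappa>3/4$. For these indices,

$$E_k(z)\le a_k\lesssim\bar\eta_k\,\bar\eta_k^{\,\kappa-1}\lesssim\bar\eta_k\,(R_{k-1}-R_\infty)^{-\vartheta}\le\int_{R_{k+M}}^{R_{k-1}}(t-R_\infty)^{-\vartheta}\,dt .$$

The sum of these integrals is at most $(M+1)\int_{R_\infty}^{R_0}(t-R_\infty)^{-\vartheta}dt$, which is finite.

In either case, Lemma 4 shows that $\|x^k-z\|^2+2\tilde\beta\sum_{j\ge k}E_j(z)$ is nonincreasing. This proves the last assertion. □

We can now prove the main result.

**Theorem 1.** *Let $f$ be continuously differentiable and quasi-convex. Assume (H$_\nu$) for some $\nu\in[0,1]$ with*

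$$(1-\nu)\min\{M-1,\ 6n+3\}<\tfrac12 .$$

*If Algorithm B generates an infinite sequence $\{x^k\}$, then either*

i) *$\{x^k\}$ converges to a stationary point, or*

ii) *$\|x^k\|\to\infty$, $S^*=\emptyset$ and $f(x^k)\to\inf_Cf$.*

*Proof.* For $M=1$ this is [2, Theorem 1]. Let $M\ge2$. If $R_\infty=-\infty$, then $f(x^k)\to-\infty$, there is no cluster point, and (ii) holds. If $R_\infty$ is finite, we distinguish three cases.

First, suppose that $\inf_Cf<R_\infty$. The set $Z=\{z\in C:f(z)<R_\infty\}$ is nonempty and relatively open in the convex set $C$, so its affine hull contains $C$. By Lemma 7 the sequence is bounded, and any two cluster points $x',x''$ satisfy $\|x'-z\|^2-\|x''-z\|^2=0$ on $Z$. The left side is affine in $z$, so it vanishes on $C$. Taking $z=x'$ gives $x'=x''$. Thus the sequence converges.

Second, suppose that $\inf_Cf=R_\infty$ and $S^*\ne\emptyset$. The sequence is bounded by Lemma 7. It has a cluster point $z$, which belongs to $S^*$ by Lemma 5(i). Lemma 7, applied to this $z$, gives $x^k\to z$.

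Third, suppose that $\inf_Cf=R_\infty$ and $S^*=\emptyset$. Then $f(x^k)\to\inf_Cf$. A cluster point would be a solution, so there is none, and (ii) holds.

In the first two cases, let $\bar x$ be the limit and let $\beta$ be a cluster point of $\{\beta_k\}$. Since $d^k\to0$, we have $\bar x=P_C(\bar x-\beta\nabla f(\bar x))$. Hence $\bar x$ is stationary. □

For $M\ge2$, halving was used only to ensure that the search ends and that the last rejected stepsize is at most a fixed multiple of $\alpha_k$. The proof therefore also covers the safeguarded interpolation used in [3].

**Corollary 1.** *Assume that $f$ is quasi-convex, $S^*\ne\emptyset$, and (H$_\nu$) holds with $\nu>1-\frac1{12n+6}$. Then $\{x^k\}$ converges to a stationary point, whatever the memory $M$. This applies, in particular, when $\nabla f$ is locally Lipschitz and $\Omega$ is bounded.*

*Proof.* Condition (2) holds for all $M$, and alternative (ii) is excluded. If $\Omega$ is bounded, then $S^*\neq\emptyset$ and $U$ is compact, so local Lipschitz continuity gives (H$_1$). □

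Recall that $f$ is pseudo-convex if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.

**Corollary 2.** *Assume that $f$ is pseudo-convex and that (H$_\nu$) and (2) hold. Then $f(x^k)\to\inf_Cf$. The sequence converges to a solution if $S^*\ne\emptyset$, and $\|x^k\|\to\infty$ otherwise.*

*Proof.* A pseudo-convex function is quasi-convex, and its stationary points solve (1). Apply Theorem 1. □

## 5 Sharpness of the smoothness condition

The counterexample is made of stages. In each stage the iterates cross a thin tube many times while drifting along its axis. Between two crossings they climb through $m$ scales, and this keeps the reference value high.

Throughout this section $m$ is fixed and $\lambda$ is an integer, sufficiently large in terms of $m$. The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ now depend only on $m$. Points of $\mathbb R^{3m+3}$ are written $X=(Y,\xi)$, with $Y\in\mathbb R^{m+1}\times\mathbb R^{2m+1}$ and $\xi\in\mathbb R$.

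### 5.1 The points of one stage

Put $N=\lambda^m$ and $\theta=1/(10\lambda\sqrt m)$. List the grid $\theta\{1,\dots,\lambda\}^m$ as $z_0,\dots,z_{N-1}$, in snake order, so that consecutive points are at distance $\theta$. Define unit vectors

$$y_i=(-1)^i\Big(z_i,\sqrt{1-\|z_i\|^2}\Big)\in\mathbb R^{m+1}.$$

Since $\|z_i\|\le1/10$, we have $\|y_{i+1}+y_i\|\le1.01\,\theta$. Grid points whose indices have equal parity are never neighbors, and indices of opposite parity give points in opposite caps. Hence $\|y_{i'}-y_i\|\ge\sqrt2\,\theta$ for $i'\ne i$. Using $\langle-2y_i,y_{i'}-y_i\rangle=\|y_{i'}-y_i\|^2$, we obtain

$$\langle-y_i,y_{i'}-y_i\rangle\ge\theta^2,\qquad\langle y_{i+1}-y_i,y_{i'}-y_i\rangle\ge\theta^2/2\qquad(i'\ne i), \tag{12}$$

where the second inequality is for $i<N-1$.

For $-m\le j\le m$ put

$$\rho_j=\lambda^{|j|-m-2},\qquad\tau_j=\operatorname{sign}(j)\,\rho_j,$$

with $\operatorname{sign}(0)=0$. Choose $w_j\in\mathbb R^{2m+1}$ such that

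$$\|w_j\|=\rho_j,\qquad\langle w_j,w_l\rangle=\lambda^{-3}\tau_j\rho_l\ \ (|j|<|l|),\qquad\langle w_j,w_{-j}\rangle=0\ \ (j\ne0).$$

Such vectors exist because the normalized Gram matrix is strictly diagonally dominant. Given arbitrary numbers $\xi_i\in[0,1]$, define

$$Y_{i,j}=\big((1-\lambda^{-3}\tau_j)y_i,\ w_j\big),\qquad X_{i,j}=(Y_{i,j},\xi_i),\qquad c_i=(y_i,0,\xi_i).$$

Then $\rho_j\le\|X_{i,j}-c_i\|\le2\rho_j$, and distinct centers $c_i$ are at distance $\gtrsim\lambda^{-1}$. Also, $\|X_{i,j}-X_{i,l}\|\asymp\max\{\rho_j,\rho_l\}$ for $j\ne l$.

We next prescribe gradients. For $j<m$ put $P_{i,j}=X_{i,j}-X_{i,j+1}$. Let $P_{i,m}$ be any vector with

$$\big\|P_{i,m}-(Y_{i,m}-Y_{i+1,-m},\,0)\big\|\le2\lambda^{-8},\qquad\text{where }Y_{N,-m}:=0. \tag{13}$$

Thus $\|P_{i,m}\|\asymp1$, and $\rho_j\lesssim\|P_{i,j}\|\lesssim\lambda^2\rho_j$ for all $j$.

**Lemma 8.** *Let $X$ be one of the points $X_{i',l}\ne X_{i,j}$, or a point $(0,\xi)$ with $|\xi|\le3$. Then*

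$$\langle-P_{i,j},X-X_{i,j}\rangle\gtrsim\lambda^{-5}\|P_{i,j}\|\,\|X-X_{i,j}\|.$$

*Proof.* The first two blocks of $X$ are $y+O(\lambda^{-5})$ and $w$, where $(y,w)$ is $(y_{i'},w_l)$ or $(0,0)$.

Let $j<m$ and $\rho=\max\{\rho_j,\rho_{j+1}\}$. Then $\|P_{i,j}\|\asymp\rho$ and $\rho/2\le\tau_{j+1}-\tau_j\le\rho$. We have

$$\langle w_{j+1}-w_j,-w_j\rangle\ge0,\qquad\langle w_{j+1}-w_j,w_l-w_j\rangle\ge\tfrac12\lambda^{-3}\rho\max\{\rho,\rho_l\}\quad(l\ne j). \tag{14}$$

Indeed, the first product is at least $(1-\lambda^{-2})\rho_j^2$. If $\rho_l\le\rho$, the second is at least $\rho_j^2-3\lambda^{-3}\rho^2\ge(\lambda^{-2}-3\lambda^{-3})\rho^2$. If $\rho_l>\rho$, the second equals the first plus $\lambda^{-3}(\tau_{j+1}-\tau_j)\rho_l$.

If $X=X_{i,l}$, the first block contributes $O(\lambda^{-6}\rho\max\{\rho,\rho_l\})$ to the product in the statement, and (14) proves the claim. For any other $X$, the second block contributes a nonnegative amount. By (12), the first block contributes

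$$\lambda^{-3}(\tau_{j+1}-\tau_j)\big(\langle-y_i,y-y_i\rangle+O(\lambda^{-5})\big)\gtrsim\lambda^{-5}\rho .$$

This suffices, since $\|X-X_{i,j}\|\lesssim1$.

Now let $j=m$. Put $(y^+,w^+)=(y_{i+1},w_{-m})$, or $(y^+,w^+)=(0,0)$ when $i=N-1$. The product in the statement equals

$$\langle y^+-y_i,y-y_i\rangle+\langle w^+-w_m,w-w_m\rangle+O(\lambda^{-5}).$$

The first term is zero if $y=y_i$, and at least $\theta^2/2$ otherwise. The second is zero if $w=w_m$, and at least $(1-2\lambda^{-3})\rho_m^2$ otherwise. They do not both vanish, so the product is $\gtrsim\lambda^{-4}$. □

### 5.2 The function of one stage

Up to an additive constant, the values to be interpolated are

$$t_{i,j}=T_i-(2+\operatorname{sign}j)\,\lambda^5\rho_j^2,\qquad T_i=-i/N .$$

They belong to $[-1-3\lambda,0)$. The essential feature of the next lemma is that the exponents in (iii) do not depend on $m$.

**Lemma 9.** *Let $b\in[2,3]$. There are $h\le7\lambda$ and a smooth quasi-convex function $\Phi:\mathbb R^{3m+3}\to[0,h]$ with the following properties.*

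i) *$\Phi=0$ on $\{\|Y\|\le\lambda^{-6},\ |\xi|\le b-\lambda^{-1}\}$, and $\Phi=h$ outside $\{\|Y\|_\infty\le3,\ |\xi|\le b+\lambda^{-1}\}$.*

ii) *$\nabla\Phi(X_{i,j})=P_{i,j}$ and $\lambda\le\Phi(X_{i,j})<h$, and $\Phi(X_{i,j})-t_{i,j}$ is independent of $(i,j)$.*

iii) *$\|\nabla\Phi\|\lesssim\lambda^{11}$ and $\|\nabla^2\Phi\|\lesssim\lambda^{50}$ everywhere.*

*Proof.* We shall obtain $\Phi$ by truncating the solution $F$ of an equation $G(X)=\Theta(X,F(X))$. The strongly convex function $G$ will fix the directions of the gradients, and $\Theta$ their lengths.

*Step 1: the function $\Theta$.* Fix a smooth $\psi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put

$$r_j=\lambda^{-1/4}\rho_j^{1/2},\qquad\chi_{i,j}(X)=\psi(\|X-c_i\|/r_j).$$

As $r_j\le\lambda^{-5/4}$, cutoffs with different $i$ have disjoint supports. Also $\chi_{i,j}(X_{i,j})=1$. Each $\rho_l$ is an integer power of $\lambda$, whereas each $r_j$ is an odd power of $\lambda^{1/4}$. Hence every cutoff is constant near every point $X_{i,l}$.

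Define $B_{i,j}$ by $B_{i,j}(T_i)=0$ and

$$B_{i,j}'(t)=\frac{\lambda^{-13}}{\rho_j}\,\psi\Big(\frac{t-T_i}{4\lambda^5\rho_j^2}\Big)+A_{i,j}\,\psi\Big(\frac{t-t_{i,j}}{\lambda^{-8}\rho_j^2}\Big), \tag{15}$$

with constants $A_{i,j}$ to be chosen. Set

$$\Theta(X,t)=\lambda^{-11}t+\sum_{i,j}B_{i,j}(t)\chi_{i,j}(X),\qquad\mu=\partial_t\Theta .$$

At $t=t_{i,j}$, the second term of $B'_{i,l}$ vanishes for $l\ne j$, and the first vanishes when $\rho_l<\rho_j$. Therefore

$$\mu(X_{i,j},t_{i,j})=A_{i,j}+O(\lambda^{-13}/\rho_j),$$

with a remainder independent of the constants $A_{i,l}$. Since $\lambda^{-2}/\rho_j\lesssim1/\|P_{i,j}\|\lesssim1/\rho_j$, we can choose $0<A_{i,j}\lesssim1/\rho_j$ so that

$$\mu(X_{i,j},t_{i,j})=1/\|P_{i,j}\|. \tag{16}$$

Integrating (15) gives $|B_{i,j}|\lesssim\lambda^{-8}\rho_j$. It follows that

$$\mu\ge\lambda^{-11},\qquad\|\nabla_X\Theta\|\lesssim1,\qquad\|\nabla_X^2\Theta\|\lesssim\lambda^{-15/2},\qquad|\Theta(X,t)|\lesssim\lambda^{-10}\ \text{ for }|t|\le6\lambda. \tag{17}$$

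Put $V_{i,j}=\Theta(X_{i,j},t_{i,j})$. If $\rho_l>\rho_j$, only the first term of $B'_{i,l}$ is present on $[t_{i,j},T_i]$, so $|B_{i,l}(t_{i,j})|\le3\lambda^{-8}\rho_j^2/\rho_l$. Using the general bound on $B_{i,l}$ for the remaining $l$, we get

$$V_{i,j}=\lambda^{-11}T_i+O(\lambda^{-8}\rho_j),\qquad|V_{i,j}-V_{i',l}|\lesssim\lambda^{-8}\|X_{i,j}-X_{i',l}\|. \tag{18}$$

*Step 2: the function $G$.* Consider the quadratics

$$Q_{i,j}(X)=V_{i,j}+\Big\langle\frac{P_{i,j}}{\|P_{i,j}\|},X-X_{i,j}\Big\rangle+\lambda^{-7}\|X-X_{i,j}\|^2 .$$

Let $\Lambda(X)$ be the maximum of $\|Y\|_\infty-2$, of $|\xi|-b$, and of all the affine functions $Q_{i,j}(X)-\lambda^{-7}\|X\|^2$. Each of these functions is convex with Lipschitz constant $O(1)$, and so is $\Lambda$. Put $G_0=\Lambda+\lambda^{-7}\|\cdot\|^2$.

By Lemma 8 and (18), at $X_{i,j}$ the piece with index $(i,j)$ exceeds every other piece by an amount $\gtrsim\lambda^{-5}\rho_j$. Hence

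$$G_0=Q_{i,j}\quad\text{on the ball of radius }\lambda^{-6}\rho_j\text{ about }X_{i,j}. \tag{19}$$

Lemma 8 and (18) also give $-G_0(0,\xi)\gtrsim\lambda^{-5}$ for $|\xi|\le b-\lambda^{-1}$. By the Lipschitz bound, $-G_0\gtrsim\lambda^{-5}$ on the whole of the first set in (i).

We smooth $\Lambda$ at a variable scale. Fix a smooth nondecreasing $\zeta$, with $\zeta(s)=s$ on $[0,1]$ and $\zeta$ constant on $[2,\infty)$. Define

$$\omega(X)=\min_i\big(\|X-c_i\|^2+\rho_0^2\big)^{1/2},\qquad\sigma(X)=\lambda^{-10}\rho_m\,\zeta\big(\omega(X)/\rho_m\big).$$

The function $\sigma$ is constant except within distance $2\rho_m$ of a center, where $\omega$ is smooth and convex. Thus $\sigma$ is smooth, and

$$\sigma\asymp\lambda^{-10}\min\{\omega,\rho_m\},\qquad\|\nabla\sigma\|\lesssim1,\qquad\|\nabla^2\sigma\|\lesssim1/\sigma,\qquad\nabla^2\sigma\succeq-O(\lambda^{-8})I .$$

Let $\pi$ be a smooth even probability density supported in the unit ball, and put

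$$K(X,s)=\int\Lambda(X+su)\,\pi(u)\,du,\qquad G(X)=K(X,\sigma(X))+\lambda^{-7}\|X\|^2 .$$

The function $K$ is jointly convex and even in $s$, so it is nondecreasing in $s\ge0$. For $s>0$ it is smooth, with first derivatives $O(1)$ and second derivatives $O(1/s)$. The Hessian of $K(X,\sigma(X))$ is the sum of $\partial_sK\,\nabla^2\sigma$ and a positive semidefinite matrix of norm $O(1/\sigma)$. Consequently

$$\nabla^2G\succeq\lambda^{-7}I,\qquad\|\nabla^2G\|\lesssim1/\sigma,\qquad\|\nabla G(X)\|\lesssim1+\|X\|,\qquad0\le G-G_0\lesssim\lambda^{-12}. \tag{20}$$

Averaging against $\pi$ preserves affine functions, and $\sigma(X_{i,j})\lesssim\lambda^{-10}\rho_j$. By (19), $G=Q_{i,j}$ near $X_{i,j}$.

*Step 3: the function $\Phi$.* Since $\mu\ge\lambda^{-11}$, the equation $G(X)=\Theta(X,F(X))$ defines a smooth function $F$ on the whole space. Its sublevel sets are

$$\{F\le t\}=\{G-\Theta(\cdot,t)\le0\},$$

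and they are convex by (17) and (20). We have $F(X_{i,j})=t_{i,j}$ and

$$\mu\nabla F=\nabla G-\nabla_X\Theta . \tag{21}$$

Since $\nabla_X\Theta$ vanishes at $X_{i,j}$, (16) gives $\nabla F(X_{i,j})=P_{i,j}$.

On the first set in (i) we have $-G\gtrsim\lambda^{-5}$, so $F\le-6\lambda$ there by (17). Outside the second set we have $G\ge\Lambda>\lambda^{-1}$, so $F>1$ there.

Take a smooth $\varphi$ with $0\le\varphi'\le1$ and $|\varphi''|\lesssim1$, such that $\varphi=0$ on $(-\infty,-6\lambda]$, $\varphi'=1$ on $[-5\lambda,0]$, and $\varphi'=0$ on $[1,\infty)$. Then $\Phi=\varphi\circ F$ is quasi-convex and satisfies (i) and (ii), with $h=\varphi(1)$.

*Step 4: the derivatives.* It suffices to prove the bounds in (iii) for $F$ on $\{F\le1\}$, where $\|X\|\lesssim1$. Below, $\Theta$, $\mu$ and their derivatives are evaluated at $(X,F(X))$ unless arguments are displayed. From (21),

$$\|\nabla F\|\lesssim1/\mu\le\lambda^{11}.$$

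Differentiating once more, we obtain

$$\|\nabla^2F\|\lesssim\frac{\|\nabla^2G\|+\|\nabla_X^2\Theta\|}{\mu}+\frac{\|\nabla_X\mu\|}{\mu^2}+\frac{|\partial_t\mu|}{\mu^3}. \tag{22}$$

A pair $(i,j)$ contributes to the derivatives of $\mu$ only if

$$\|X-c_i\|\le2r_j\quad\text{and}\quad|F(X)-T_i|\le8\lambda^5\rho_j^2 .$$

There are at most $2m+1$ such pairs, and for each of them $\mu\ge\lambda^{-14}/\rho_j$. If $|j|=m$, this follows from $\mu\ge\lambda^{-11}$. If $|j|<m$, it follows because, for the index $|j|+1$, both the spatial cutoff and the first cutoff in (15) equal $1$. The contribution of such a pair is $O(\rho_j^{-2})$ to $\|\nabla_X\mu\|$ and $O(\lambda^8\rho_j^{-3})$ to $|\partial_t\mu|$. Therefore

$$\|\nabla_X\mu\|\lesssim\lambda^{28}\mu^2,\qquad|\partial_t\mu|\lesssim\lambda^{50}\mu^3. \tag{23}$$

Finally, we claim that

$$1/\sigma(X)\lesssim\lambda^{33}\mu. \tag{24}$$

If $\omega(X)>\lambda^{-9}\rho_m$, then $\sigma\gtrsim\lambda^{-21}$, and (24) follows from $\mu\ge\lambda^{-11}$. Otherwise let $c_i$ be the nearest center, and let $j\ge0$ be the least index with $\omega(X)\le\lambda^{-9}\rho_j$. Since $\omega\ge\rho_0$, we have $j\ge1$ and $\omega(X)>\lambda^{-10}\rho_j$. By (18) and (20),

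$$G(X)=V_{i,0}+O(\omega(X))=\Theta(X,T_i)+O(\lambda^{-9}\rho_j).$$

On the interval $|t-T_i|\le4\lambda^5\rho_j^2$ we have $\mu(X,t)\ge\lambda^{-13}/\rho_j$. So $\Theta(X,\cdot)$ varies by at least $4\lambda^{-8}\rho_j$ on each half of this interval, and $F(X)$ must lie in it. Hence $\mu\ge\lambda^{-13}/\rho_j\ge\lambda^{-23}/\omega(X)$, which proves (24).

Substituting (17), (20), (23) and (24) into (22) gives $\|\nabla^2F\|\lesssim\lambda^{50}$. □

### 5.3 A bounded sequence which does not converge

**Theorem 2.** *Let $\nu\in(0,1)$ and $(1-\nu)\min\{M,n\}\ge312$. There are a quasi-convex function $f:\mathbb R^n\to\mathbb R$, with globally $\nu$-Hölder gradient, and a point $x^0$ with the following property. For $C=\mathbb R^n$, $\beta_k\equiv1$ and any $\delta\in(0,1)$, Algorithm B generates a bounded sequence whose cluster points form a segment of length one contained in $S^*$.*

*Proof.* Put $m=\lceil102/(1-\nu)\rceil$. Then $n\ge3m+3$ and $M\ge2m+1$. We may assume $n=3m+3$, by letting $f$ be independent of any further variables.

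*The function.* For $s\ge1$ choose large integers $\lambda_s\ge2^{s+2}$, increasing so fast that the numbers $\varepsilon_s=\lambda_s^{4-m/2}$ satisfy $\varepsilon_{s+1}\le\lambda_s^{-9}\varepsilon_s$. Stage $s$ is the construction of Section 5.1 with $\lambda=\lambda_s$ and $N_s=\lambda_s^m$. In it we take $\xi_i^s=i/N_s$ for odd $s$, and $\xi^s_i=1-i/N_s$ for even $s$.

Let $x^0,x^1,\dots$ be the points $(\varepsilon_sY^s_{i,j},\xi^s_i)$ in the lexicographic order of $(s,i,j)$, starting from $(1,0,0)$. If the point with label $(s,i,j)$ has successor $(v^+,\xi^+)$, put

$$P^s_{i,j}=\Big(Y^s_{i,j}-\frac{v^+}{\varepsilon_s},\ \frac{\xi^s_i-\xi^+}{\varepsilon_s^2}\Big).$$

For $j<m$ this agrees with Section 5.1. For $j=m$ it satisfies (13), because $N_s\varepsilon_s^2=\lambda_s^8$ and $\varepsilon_{s+1}/\varepsilon_s\le\lambda_s^{-9}$.

Let $\Phi_s$ be given by Lemma 9 with $b_s=2+2^{-s}$, and define

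$$f_s(v,\xi)=\varepsilon_s^2\,\Phi_s(v/\varepsilon_s,\xi),\qquad f=\sum_{s\ge1}f_s .$$

We have $0\le f_s\lesssim\varepsilon_s^2\lambda_s$, $\|\nabla f_s\|\lesssim\varepsilon_s\lambda_s^{11}$ and $\|\nabla^2f_s\|\lesssim\lambda_s^{50}$. The $\nu$-Hölder seminorm of $\nabla f_s$ is therefore

$$\lesssim(\varepsilon_s\lambda_s^{11})^{1-\nu}\lambda_s^{50\nu}\le\lambda_s^{50-(1-\nu)m/2}\le\lambda_s^{-1}.$$

So the series converges in $C^1$, and $\nabla f$ is globally $\nu$-Hölder.

*Quasi-convexity.* Since $b_{s+1}+\lambda_{s+1}^{-1}\le b_s-\lambda_s^{-1}$ and $\varepsilon_{s+1}\le\lambda_s^{-9}\varepsilon_s$, Lemma 9(i) gives

$$\{f_{s+1}<\max f_{s+1}\}\subset\{f_s=0\}.$$

Thus all later terms are maximal where $f_s>0$, and all earlier terms vanish where $f_s<\max f_s$. Put $H_s=\sum_{l\ge s}\max f_l$. For $H_{s+1}\le t<H_s$ we obtain

$$\{f\le t\}=\{f_s\le t-H_{s+1}\},$$

which is convex. The set $\{f\le0\}$ is the intersection of these sets, and the remaining sublevel sets are empty or the whole space. Hence $f$ is quasi-convex. It attains its minimum value $0$ at every point of $\{0\}\times[0,1]$.

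*The orbit.* If $x^k$ has label $(s,i,j)$, then $f=f_s+H_{s+1}$ near $x^k$, by Lemma 9(ii). Therefore

$$\nabla f(x^k)=x^k-x^{k+1},\qquad\|\nabla f(x^k)\|\le\varepsilon_s\|P^s_{i,j}\| .$$

It remains to verify that (3) accepts $\alpha=1$. Call a point with $j=0$ a peak. Peaks occur every $2m+1$ indices, starting with $x^0$. So the last peak $\hat x$ among $x^0,\dots,x^k$ satisfies $f(\hat x)\le R_k$, and it suffices to show that

$$f(\hat x)-f(x^{k+1})\ge\|\nabla f(x^k)\|^2. \tag{25}$$

Let $s$ be the stage of $\hat x$, and write $\lambda=\lambda_s$, $\varepsilon=\varepsilon_s$. There are three cases.

First, $x^{k+1}$ has label $(s,i,j)$ with $j\ne0$. Then $\hat x$ has label $(s,i,0)$ or $(s,i-1,0)$, and the left side of (25) is at least

$$\varepsilon^2(t_{i,0}-t_{i,j})\ge\tfrac12\varepsilon^2\lambda^5\rho_j^2 .$$

The right side is $O(\varepsilon^2\lambda^4\rho_j^2)$. This includes the case $j=-m$, where $\lambda^4\rho_j^2=1$.

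Second, $x^{k+1}$ has label $(s,i,0)$. The left side equals $\varepsilon^2\lambda^{-m}$, and the right side is $O(\varepsilon^2\rho_1^2)=O(\varepsilon^2\lambda^{-2m-2})$.

Third, $x^{k+1}$ belongs to stage $s+1$. The left side is at least $\varepsilon^2\lambda$ by Lemma 9(ii), and the right side is $O(\varepsilon^2)$.

In each case (25) holds because $\lambda$ is large. Thus Algorithm B generates $\{x^k\}$. The first $n-1$ coordinates of $x^k$ tend to zero, while the last one runs back and forth through $[0,1]$ with steps tending to zero. The set of cluster points is $\{0\}\times[0,1]$. □

Let $\nu^*(M,n)$ be the infimum of the exponents $\nu\in(0,1]$ such that (A) holds for every infinite run of Algorithm B with memory $M$, on every problem (1) in $\mathbb R^n$ satisfying (H$_\nu$).

**Corollary 3.** *For all $M,n\ge1$,*

$$\frac1{18\min\{M,n\}}\le1-\nu^*(M,n)\le\frac{312}{\min\{M,n\}} .$$

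*Moreover, (H$_\nu$) guarantees (A) for all memories and all dimensions if and only if $\nu=1$.*

*Proof.* Combine Theorems 1 and 2, using $\min\{M-1,6n+3\}\le9\min\{M,n\}$. □
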